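# A Short Proof of Linear Convergence for Primal-Dual Algorithms with Multiple Primal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents that jointly minimize a sum of strongly convex functions with Lipschitz gradients. Mansoori and Wei showed that a distributed primal-dual method with several primal steps per iteration converges Q-linearly on this problem. Their proof estimates the primal and dual errors separately and then matches the estimates through auxiliary parameters. We give a short proof of the same theorem, in the same norm and for the whole range of stepsizes. It expresses the progress of one iteration through a single quadratic form in two consecutive primal errors, and completes the square once in each of them. The argument also yields an explicit rate and admits larger stepsizes.

## I. Introduction

The subject of this paper is the problem

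$$\min_{\tilde x\in\mathbb R}\ \sum_{i=1}^n f_i(\tilde x),\tag{1}$$

posed on a connected undirected graph $\mathcal G(\mathcal V,\mathcal E)$ with $n\ge2$ agents. The function $f_i$ is known only to agent $i$, and messages travel only along edges. Such problems occur in estimation, control and learning whenever the data are spread over a network. Giving each agent its own copy of the variable turns (1) into the *consensus* problem

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_i=x_j\ \text{ for all }(i,j)\in\mathcal E.\tag{2}$$

Primal methods for (2), such as distributed gradient descent [2], generally need a vanishing stepsize to reach the exact solution. EXTRA [3] and DIGing [4] reach it linearly with a constant stepsize, and both can be read as taking one primal gradient step on an augmented Lagrangian per dual step. Mansoori and Wei [1] allowed $T$ primal steps per dual step, all using one gradient evaluation, and proved Q-linear convergence for every $T$. Their proof uses four lemmas. It derives a descent inequality, bounds the dual error separately by three weighted applications of Young's inequality, optimizes the weights, and solves two matrix inequalities for the rate. The same scheme is used in [5], where the method appears under the name FlexPD-C.

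Shorter analyses exist for related statements, and the closest to ours is that of Alghunaim and Sayed [6]. They square the primal and dual recursions and cancel the cross terms, which produces a decrease in the dual error directly. Their theorem concerns $T=1$ and an augmentation matrix proportional to $A'A$, where $A$ is the constraint matrix, and it uses a norm different from that of [1]. The technique is extended to a wider family of methods in [7]. Xu, Tian, Sun and Scutari [8] cover the method of [1] by operator splitting, again in another norm and under a commutativity assumption on the weight matrices. For linear saddle point systems, symmetry of the error recursion underlies the classical analysis of inexact Uzawa methods [9], [10].

We prove the theorem of [1] as stated, with no commutativity assumption. Two of our ingredients are borrowed. One is the standard representation of a gradient difference by a symmetric matrix, used for primal-dual dynamics in [11, Lemma 1]. The other is a weighted form of the cancellation in [6]. Our contribution is the observation that the descent inequality of [1] and the cancellation of [6] correspond to the two ways of completing the square in *one* quadratic form. The two bounds can therefore be chained directly, and a single matrix inequality controls both remainders. No separate dual error lemma, tuning of weights or change of norm is needed.

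Section II recalls the algorithm, Section III gives the self-contained proof, and Section IV concludes.

## II. Algorithm Development

We follow the setting of [1]. A prime denotes transposition, so a superscript $T$ is always a power. For a positive semidefinite matrix $S$, we write $\|y\|_S^2=y'Sy$, and $\rho(S)$ and $s(S)$ for its largest and smallest nonzero eigenvalues.

Let $f(x)=\sum_i f_i(x_i)$ and let $A$ be the edge-node incidence matrix of the graph. Problem (2) asks to minimize $f(x)$ subject to $Ax=0$. The method is built on the augmented Lagrangian $f(x)+\lambda'Ax+\frac12x'Bx$, under the following standing assumptions.

**Assumption 1.** Each $f_i$ is twice differentiable, with $0<m\le\nabla^2f_i\le L$.

**Assumption 2.** The matrix $B$ is symmetric positive semidefinite, $\operatorname{Null}(B)=\operatorname{Null}(A)$, and $B_{ij}=0$ whenever $i\ne j$ are not neighbors.

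> **Algorithm 1** (Mansoori and Wei [1]). Fix stepsizes $\alpha,\beta>0$ and an integer $T\ge1$. Choose any $x^0$ and set $\lambda^0=0$. For $k=0,1,\dots$:
>
> 1. Set $x^{k+1,0}=x^k$.
> 2. For $t=1,\dots,T$, set $x^{k+1,t}=(I-\alpha B)x^{k+1,t-1}-\alpha\nabla f(x^k)-\alpha A'\lambda^k$.
> 3. Set $x^{k+1}=x^{k+1,T}$ and $\lambda^{k+1}=\lambda^k+\beta Ax^{k+1}$.

Let $x^*$ be the unique solution of (2). The gradient $\nabla f(x^*)$ is orthogonal to $\operatorname{Null}(A)$, so there is exactly one $\lambda^*\in\operatorname{Range}(A)$ with $\nabla f(x^*)+A'\lambda^*=0$. Since $Ax^*=0$ and $Bx^*=0$, the pair $(x^*,\lambda^*)$ is a fixed point of Algorithm 1. Every $\lambda^k$ also lies in $\operatorname{Range}(A)=\operatorname{Null}(A')^\perp$, and hence

$$\|A'(\lambda^k-\lambda^*)\|^2\ge s(AA')\,\|\lambda^k-\lambda^*\|^2.\tag{3}$$

## III. Convergence Analysis

With $W=I-\alpha B$ and $C=\sum_{t=0}^{T-1}W^t$, one iteration of Algorithm 1 is

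$$x^{k+1}=W^Tx^k-\alpha C\big(\nabla f(x^k)+A'\lambda^k\big),\qquad \lambda^{k+1}=\lambda^k+\beta Ax^{k+1}.\tag{4}$$

The stepsize conditions of [1] are

$$0<\beta<\frac{2m}{\rho(A'A)},\qquad 0<\eta<2m-\beta\rho(A'A),\qquad 0<\alpha<\frac{1-\Big(\frac{L^2}{L^2+\eta\rho(B)}\Big)^{1/T}}{\rho(B)}.\tag{5}$$

We set $M=C^{-1}W^T$, as in [1], and abbreviate

$$q=1-\alpha\rho(B),\qquad c=\sum_{t=0}^{T-1}q^t,\qquad \tau=\alpha\sum_{t=1}^{T}q^{-t},\qquad \kappa=2m-\eta .$$

Lemma III.1 translates the bound on $\alpha$ into matrix inequalities, and Lemma III.2 puts the error recursion in linear form. Theorem III.3 then follows by completing two squares.

**Lemma III.1.** *If (5) holds, then $\tau L^2<\eta$, the matrices $C$ and $M$ are symmetric positive definite, and*

$$cI\preceq C\preceq TI\preceq M^{-1}\preceq\frac\tau\alpha I.\tag{6}$$

*Proof.* The bound on $\alpha$ says that $1>q>(1+\eta\rho(B)/L^2)^{-1/T}$. Summing the geometric series gives $\tau=(q^{-T}-1)/\rho(B)<\eta/L^2$. The eigenvalues of $W$ lie in $[q,1]$, so the remaining claims follow term by term from $C=\sum_{t=0}^{T-1}W^t$ and $M^{-1}=\sum_{t=1}^{T}W^{-t}$. ∎

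Fix $k$, and denote the errors before and after the iteration by

$$u=x^k-x^*,\quad v=\lambda^k-\lambda^*,\qquad u_+=x^{k+1}-x^*,\quad v_+=\lambda^{k+1}-\lambda^*.$$

**Lemma III.2.** *If (5) holds, there is a symmetric matrix $E$, depending on $k$, such that*

$$\alpha A'v=Eu-C^{-1}u_+,\qquad v_+=v+\beta Au_+,\tag{7}$$

*and*

$$ECE\preceq EM^{-1}E\preceq M-\alpha\kappa I.\tag{8}$$

*Proof.* By the mean value theorem in each coordinate, $\nabla f(x^k)-\nabla f(x^*)=Hu$ for a diagonal matrix $H$ with entries in $[m,L]$. Let $E=M-\alpha H$. Subtracting the fixed point from (4) and multiplying the primal equation by $C^{-1}$ gives (7).

The first inequality in (8) holds because $C\preceq M^{-1}$. For the second, (6) gives

$$EM^{-1}E=M-2\alpha H+\alpha^2HM^{-1}H\preceq M-\alpha(2H-\tau H^2),$$

and $2h-\tau h^2\ge2m-\tau L^2>\kappa$ for every $h\in[m,L]$. ∎

We can now prove the main theorem of [1], with an explicit value of $\delta$.

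**Theorem III.3.** *Let Assumptions 1 and 2 and the stepsize conditions (5) hold. Define*

$$z^k=\begin{bmatrix}x^k\\ \lambda^k\end{bmatrix},\qquad z^*=\begin{bmatrix}x^*\\ \lambda^*\end{bmatrix},\qquad G=\begin{bmatrix}M&0\\0&\frac\alpha\beta I\end{bmatrix},$$

*and*

$$\theta=1-\frac{\beta\rho(A'A)}{\kappa},\qquad \delta=\alpha\theta\min\{\kappa T,\ \beta c\,s(AA')\}.$$

*Then $\delta>0$, and the iterates of Algorithm 1 satisfy*

$$\|z^{k+1}-z^*\|_G^2\le\frac1{1+\delta}\,\|z^k-z^*\|_G^2\qquad\text{for all }k\ge0.$$

*Thus $\|z^k-z^*\|_G\to0$ Q-linearly and $\|x^k-x^*\|_M\to0$ R-linearly.*

*Proof.* By (5) we have $\kappa>\beta\rho(A'A)$, so $\theta$ and $\delta$ are positive. Consider the quadratic form

$$Q=\|u\|_M^2-2u_+'Eu+\|u_+\|_{C^{-1}}^2 .$$

From (7),

$$\begin{aligned}\frac\alpha\beta\big(\|v\|^2-\|v_+\|^2\big)&=-2u_+'(\alpha A'v)-\alpha\beta\|Au_+\|^2\\&=2\|u_+\|^2_{C^{-1}}-2u_+'Eu-\alpha\beta\|Au_+\|^2 .\end{aligned}$$

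Adding $\|u\|_M^2-\|u_+\|_M^2$ to both sides gives

$$\|z^k-z^*\|_G^2-\|z^{k+1}-z^*\|_G^2=Q+u_+'(C^{-1}-M)u_+-\alpha\beta\|Au_+\|^2 .\tag{9}$$

Now complete the square in $Q$, first in $u$ and then in $u_+$. Using (7), (8) and $C^{-1}\succeq M$, which follows from (6), we get

$$Q=\|Mu-Eu_+\|_{M^{-1}}^2+u_+'(C^{-1}-EM^{-1}E)u_+\ \ge\ \alpha\kappa\|u_+\|^2,\tag{10}$$

$$Q=\|Eu-C^{-1}u_+\|_C^2+u'(M-ECE)u\ \ge\ \alpha^2\|A'v\|_C^2+\alpha\kappa\|u\|^2 .\tag{11}$$

By (10), $\alpha\beta\|Au_+\|^2\le\alpha\beta\rho(A'A)\|u_+\|^2\le(1-\theta)Q$. Since $C^{-1}\succeq M$, the right side of (9) is therefore at least $\theta Q$. By (11), (3) and (6),

$$\theta Q\ \ge\ \alpha\theta\Big(\kappa T\,\|u\|_M^2+\beta c\,s(AA')\cdot\frac\alpha\beta\|v\|^2\Big)\ \ge\ \delta\,\|z^k-z^*\|_G^2 .$$

Hence $\|z^{k+1}-z^*\|_G^2\le(1-\delta)\|z^k-z^*\|_G^2$, and $1-\delta\le1/(1+\delta)$. Finally, $\|x^k-x^*\|_M\le\|z^k-z^*\|_G\le(1+\delta)^{-k/2}\|z^0-z^*\|_G$. ∎

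**Remark 1.** The proof needs only $q>0$ and a number $\kappa>\beta\rho(A'A)$ with $2h-\tau h^2\ge\kappa$ on $[m,L]$. By concavity in $h$, the best choice is

$$\kappa=\min\{2m-\tau m^2,\ 2L-\tau L^2\}.\tag{12}$$

The theorem therefore holds with this $\kappa$ whenever $\alpha\rho(B)<1$ and $\beta\rho(A'A)<\kappa$. For example, if $\beta\rho(A'A)\le m$, then every $\tau<1/L$ is admissible, whereas (5) forces $\tau<2m/L^2$. Stepsizes of order $1/L$ were obtained in [6]–[8] in their respective settings.

**Remark 2.** Telescoping gives $\alpha BC=I-W^T$, that is, $C^{-1}-M=\alpha B$. If $B\succeq\beta A'A$, the right side of (9) is thus at least $Q$, and the theorem holds with $\theta=1$ and $\kappa$ as in (12). The only stepsize requirements are then $\alpha\rho(B)<1$ and $\tau<2/L$. This includes the observation in [1] that no upper bound on $\beta$ is needed when $B=\beta A'A$.

**Remark 3.** For local variables in $\mathbb R^p$, replace $A$ and $B$ by $A\otimes I_p$ and $B\otimes I_p$, and take $H=\int_0^1\nabla^2f(x^*+tu)\,dt$ in Lemma III.2. This matrix is symmetric with eigenvalues in $[m,L]$, which is all that the proof uses.

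## IV. Final Remarks

The linear convergence theorem of Mansoori and Wei follows from the identity (9) and the two completed squares (10) and (11). The first square absorbs the term $\alpha\beta\|Au_+\|^2$ created by the dual step. The second contains the dual error itself, because the expression being squared is $\alpha A'v$. The number of primal steps enters only through the elementary bounds of Lemma III.1. We have not optimized $\delta$ and do not claim that it is sharp. A natural next question is whether a similar quadratic form handles the variants in [5] that recompute the gradient at every primal step.
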